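# Null and Local Asymptotics of Shiraishi's Rank Test from One Elementary Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs of the large-sample theorems of Magnani, Sesia and Solari on collective outlier detection: Shiraishi's rank statistic is asymptotically normal under exchangeability, and its adaptive version has the local power of the oracle test. Both follow from a two-sided bound on the moment generating function of a sum sampled without replacement. We prove this bound by observing that certain probabilities are nearly equal and have a known average. The argument uses no coupling and no prior central limit theorem, not even the one for independent variables. It also dispenses with Le Cam's lemmas and Shiraishi's limit theorem.

## 1 Introduction

### 1.1 Background and Motivation

Outliers that are too weak to be identified one at a time may still be detected as a group. Magnani, Sesia and Solari (2023), henceforth MSS, do so by comparing the conformity scores of a test sample with those of a calibration sample. A central tool is the locally most powerful rank test of Shiraishi (1985), applied with either a known or an estimated outlier density.

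Two main results support this approach. The first, Theorem 1 in MSS, justifies normal critical values when the scores are only exchangeable. The second, their Theorem 2 together with Corollary 1, says that consistent estimation of the outlier density costs no local power.

The original proofs obtain their normal limits by citation. The null limit comes from the finite-population central limit theorem (CLT) of Hájek (1960). The limit under local alternatives and the contiguity of those alternatives come from Shiraishi (1985). Our aim is to simplify the complete arguments, including these imported parts.

### 1.2 Contributions and Outline

1. We give a direct proof that the log moment generating function of a centered sample sum equals half its variance, up to a factor controlled by the range of the population (Lemma 1).
2. We deduce the null limit under the original condition, for both fixed and estimated weights (Theorem 1). For fixed weights, this amounts to rescaling the lemma.
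3. We prove the equivalence theorem (Theorem 2) and obtain the local power by evaluating the same lemma at two vectors (Corollary 1).

The saving is in the two normal limits. For the null equivalence in Theorem 2 taken alone, MSS already use a plain Chebyshev bound. We keep that step, and the variance formula it needs is a byproduct of Lemma 1.

Section 1.3 discusses earlier proofs, Section 2 states the results, and Section 3 comments on their scope. All proofs are in Appendix A1.

### 1.3 Related Work

Normal limits for permutation statistics were first obtained by the method of moments (Wald and Wolfowitz, 1944; Hoeffding, 1951). Erdős and Rényi (1959) treated sampling without replacement by Fourier analysis. The shortest earlier proof we know is that of Hájek (1960), whose theorem MSS use in the form given by Li and Ding (2017). Hájek couples the sample with one drawn by independent coin flips, bounds the mean squared difference between the two sums, and then applies the Lindeberg CLT. Later approaches use saddlepoint expansions (Hu, Robinson and Wang, 2007), identities for permanents (Roos, 2020), or zeros of generating polynomials (Sinai et al., 2026).

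The closest work comes from Stein's method. Differentiating a moment generating function and symmetrizing over a transposition is the exchangeable-pair technique of Stein (1986) and Chatterjee (2007). Goldstein and Işlak (2014) derive $(\log M)'(t)\le\sigma^2te^{ct}$, for $t\ge0$, from a zero-bias coupling bounded by $c$. Here $M$ and $\sigma^2$ are the moment generating function and the variance. Their argument also gives a matching lower bound. An inequality of the form of Lemma 1 therefore follows from their work and the couplings constructed by Goldstein and Reinert (1997) and Goldstein (2005).

What we add is a proof in which one averaging step replaces the construction of a coupling, and the use of this inequality for the entire power analysis. The tilted law in our proof is the rejective sampling design of Hájek (1964). Its role as the conditional law of the sample labels under an alternative is classical; see Bordino and Berrett (2025) for a recent application. The second-moment argument for contiguity is also standard.

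## 2 Methodology

Section 2.1 fixes the notation and Section 2.2 states the inequality. Sections 2.3 and 2.4 apply it to the null distribution and to local power, respectively.

### 2.1 Setup and Problem Statement

Let $W=(X_1,\dots,X_m,Y_1,\dots,Y_n)$ collect the calibration and test scores, with $m,n\ge1$ and $N=m+n$. Let $\mathcal W=(W_{(1)},\dots,W_{(N)})$ be the order statistics, and let $R\subset[N]=\{1,\dots,N\}$ be the set of ranks of the test scores. Any ties are broken uniformly at random.

Permuting the observations permutes their ranks and leaves $\mathcal W$ unchanged. Hence, if $W$ is exchangeable, then given $\mathcal W$ the set $R$ is uniform over the $n$-subsets of $[N]$.

For a weight vector $a\in\mathbb R^N$ with average $\bar a$, and an $n$-subset $A\subset[N]$, define
$$
S_a(A)=\sum_{r\in A}(a_r-\bar a),\qquad
V(a)=\kappa\sum_{r=1}^N(a_r-\bar a)^2,\qquad
\kappa=\frac{mn}{N(N-1)}.
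$$
We abbreviate $S_a(R)$ as $S_a$. Note that $\sqrt V$ is a seminorm that vanishes on constant vectors, and that $V(a)\le\sum_ra_r^2$.

Shiraishi's statistic for a density $g$ on $[0,1]$ is $T^g=\sum_{r\in R}a_r$ with $a_r=\mathbb E[g(U_N^{(r)})]$, where $U_N^{(r)}$ is the $r$-th smallest of $N$ independent uniform variables. Thus $S_a=T^g-n\bar a$. The problem is to find the limiting law of $S_a$ when $a$ is either fixed or computed from $\mathcal W$.

We use Slutsky's theorem, the Glivenko–Cantelli theorem, and the continuity theorem of Curtiss (1942). The last of these is needed in the following form: if $\mathbb E[e^{tZ_N}]\to e^{t\mu+t^2\sigma^2/2}$ for every real $t$, then $Z_N\xrightarrow{d}\mathcal N(\mu,\sigma^2)$.

### 2.2 A Two-Sided Bound for Sampling without Replacement

Define
$$
K(a)=\log\Bigg[\binom Nn^{-1}\sum_{|A|=n}e^{S_a(A)}\Bigg],\qquad
\Delta(a)=\max_ra_r-\min_ra_r .
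$$

**Lemma 1.** *For every $a\in\mathbb R^N$,*
$$
\tfrac12V(a)\,e^{-2\Delta(a)}\;\le\;K(a)\;\le\;\tfrac12V(a)\,e^{2\Delta(a)}. \tag{1}
$$

The proof, in Appendix A1.1, tilts the uniform law and considers the probability that rank $j$ is selected while rank $k$ is not. These probabilities determine the derivative of $K$. They are nearly equal to one another, and their average is exactly $\kappa$ under any tilt, so each is close to $\kappa$.

For uniform $A$, the variable $S_a(A)$ has mean zero, so $K(ta)=\frac12t^2\,\mathbb E[S_a(A)^2]+o(t^2)$. Applying (1) to $ta$ and letting $t\to0$ recovers the usual variance formula,
$$
\mathbb E[S_a(A)^2]=V(a). \tag{2}
$$

### 2.3 Asymptotic Null Distribution under Exchangeability

The next statement contains Theorem 1 of MSS, where $a_r=\mathbb E[g(U_N^{(r)})]$. It also contains their Theorem A2, where $g$ is replaced by a permutation-invariant estimate. The proof is in Appendix A1.2.

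**Theorem 1** (Hájek, 1960; MSS). *Let $W$ be exchangeable, and let $a$ be deterministic or a function of $\mathcal W$. Put $\mu_N=\bar a$ and $\sigma_N^2=(N-1)^{-1}\sum_r(a_r-\mu_N)^2$. Suppose that, as $N\to\infty$,*
$$
\frac{\max_r(a_r-\mu_N)^2}{\min(m,n)\,\sigma_N^2}\xrightarrow{\mathbb P}0, \tag{3}
$$
*where the ratio is read as $+\infty$ if $\sigma_N=0$. Then*
$$
\frac{\sum_{r\in R}a_r-n\mu_N}{\sqrt{mn\,\sigma_N^2/N}}\xrightarrow{d}\mathcal N(0,1).
$$

The weights may be unbounded, and $n/N$ may approach $0$ or $1$.

### 2.4 Local Power of the Adaptive Rank Test

Let $F$ be a continuous distribution function, and let $G$ have a continuous, hence bounded, density $g$ on $[0,1]$. Under $\mathbb P_\theta$, all scores are independent, with
$$
X_i\sim F,\qquad Y_j\sim(1-\theta)F+\theta G(F).
$$
Assume $n/N\to\lambda\in(0,1)$. Following MSS, take the oracle weights to be $b_r=g(r/(N+1))$. Let $\hat b$ be any weight vector computed from $\mathcal W$. In MSS, $\hat b_r=\hat g_N(r/(N+1))$ for a density estimate $\hat g_N$. The centered oracle and adaptive statistics are then $S_b$ and $S_{\hat b}$.

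**Theorem 2** (MSS). *If*
$$
\varepsilon_N:=\frac1N\sum_{r=1}^N(\hat b_r-b_r)^2\xrightarrow{\mathbb P_0}0, \tag{4}
$$
*then $(S_{\hat b}-S_b)/\sqrt N\xrightarrow{\mathbb P_0}0$.*

Write $v=\int_0^1(g(u)-1)^2\,du$ and $I_g=\lambda(1-\lambda)v$. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(\alpha)$ for $\alpha\in(0,1)$.

**Corollary 1** (Shiraishi, 1985; MSS). *Assume (4), fix $h\ge0$, and let $\theta_N=h/\sqrt N$. Under $\mathbb P_{\theta_N}$, both $S_b/\sqrt N$ and $S_{\hat b}/\sqrt N$ converge in distribution to $\mathcal N(hI_g,I_g)$.*

*If $g\not\equiv1$, then for both $a=b$ and $a=\hat b$, the power of the test that rejects when $S_a>z_{1-\alpha}\sqrt{V(a)}$ converges to*
$$
\Phi\big(z_\alpha+h\sqrt{I_g}\big).
$$
*The same holds with level-$\alpha$ permutation critical values.*

The proofs are in Appendix A1.3. Given $\mathcal W$, an alternative merely tilts the law of $R$. The conditional log moment generating function of $S_b$ is therefore a difference of two values of $K$, and Lemma 1 evaluates both.

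Shiraishi's exact weights are covered as well. By uniform continuity of $g$, the Glivenko–Cantelli theorem and bounded convergence,
$$
\max_r\big|\mathbb E[g(U_N^{(r)})]-b_r\big|\le\mathbb E\Big[\max_r\big|g(U_N^{(r)})-b_r\big|\Big]\to0,
$$
so these weights are an admissible choice of $\hat b$.

## 3 Discussion

The simplification does not rely on (3) being stronger than the Lindeberg condition in Hájek's theorem. Appendix A1.2 shows that one truncation gives asymptotic normality under that condition too.

Condition (4) is a hypothesis, as it is in Theorem 2 of MSS, and we do not verify it for any estimator. It is restrictive: $\mathbb P_0$ does not depend on $g$, so a given estimator based only on $\mathcal W$ can satisfy it for at most one continuous $g$. The proofs are unchanged if $\mathcal W$ is enlarged by an independent pilot sample whose law does not depend on $\theta$. Such a sample, for instance one containing labeled outliers, can carry information about $g$.

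## References

Bordino, A. and T. B. Berrett (2025). Nonparametric inference for ratios of densities via uniformly valid and powerful permutation tests. arXiv:2505.24529.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 305–321.

Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Ann. Math. Statist.* 13, 430–433.

Erdős, P. and A. Rényi (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 49–61.

Goldstein, L. (2005). Berry–Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. *J. Appl. Probab.* 42, 661–683.

Goldstein, L. and Ü. Işlak (2014). Concentration inequalities via zero bias couplings. *Statist. Probab. Lett.* 86, 17–23.

Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 935–952.

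Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1491–1523.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.

Hu, Z., J. Robinson, and Q. Wang (2007). Cramér-type large deviations for samples from a finite population. arXiv:0708.1880.

Li, X. and P. Ding (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Magnani, C. G., M. Sesia, and A. Solari (2023). Collective outlier detection and enumeration with conformalized closed testing. arXiv:2308.05534, revised version.

Roos, B. (2020). On the accuracy in a combinatorial central limit theorem: the characteristic function method. arXiv:2004.11739.

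Shiraishi, T. (1985). Local powers of two-sample and multi-sample rank tests for Lehmann's contaminated alternative. *Ann. Inst. Statist. Math.* 37, 519–527.

Sinai, A., L. Lei, X. Luo, and W. Zheng (2026). How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.

Wald, A. and J. Wolfowitz (1944). Statistical tests based on permutations of the observations. *Ann. Math. Statist.* 15, 358–372.

## A1 Proofs

### A1.1 Lemma 1

*Proof of Lemma 1.* Write $\Delta=\Delta(a)$ and fix $t\in[0,1]$. Let $Q$ be the law on $n$-subsets with $Q(A)\propto e^{tS_a(A)}$. For $j\ne k$, put
$$
q_{jk}=Q(j\in A,\ k\notin A).
$$

Every $A$ has exactly $mn$ pairs $(j,k)$ with $j\in A$ and $k\notin A$. The $N(N-1)$ numbers $q_{jk}$ therefore have average $\kappa$. A transposition of $[N]$ changes the probability of any $A$ by a factor of at most $e^\Delta$, and at most two transpositions carry any ordered pair of distinct indices to any other. So the $q_{jk}$ are within a factor $e^{2\Delta}$ of one another, and hence of their average:
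$$
\kappa e^{-2\Delta}\le q_{jk}\le\kappa e^{2\Delta}. \tag{A1}
$$

Transposing $j$ and $k$ gives $q_{jk}=e^{t(a_j-a_k)}q_{kj}$. By the mean value theorem, $q_{jk}-q_{kj}=t(a_j-a_k)\xi_{jk}$ for some $\xi_{jk}$ between $q_{jk}$ and $q_{kj}$. Since $NS_a(A)=\sum_{j\in A,\,k\notin A}(a_j-a_k)$,
$$
\frac{d}{dt}K(ta)=\mathbb E_Q[S_a(A)]
=\frac1N\sum_{j<k}(a_j-a_k)(q_{jk}-q_{kj})
=\frac tN\sum_{j<k}(a_j-a_k)^2\,\xi_{jk}.
$$
Each $\xi_{jk}$ obeys the bounds (A1), and $N^{-1}\sum_{j<k}(a_j-a_k)^2=\sum_r(a_r-\bar a)^2$. The derivative thus lies between $tV(a)e^{-2\Delta}$ and $tV(a)e^{2\Delta}$. Integrating over $[0,1]$, with $K(0)=0$, gives (1). ∎

### A1.2 Theorem 1

*Proof of Theorem 1.* Since $V(a)=mn\sigma_N^2/N$, the statistic is $Z=S_a/\sqrt{V(a)}$. Put $\rho=\Delta(a)/\sqrt{V(a)}$, with $\rho=\infty$ and $Z=0$ if $V(a)=0$. We have $mn/N\ge\min(m,n)/2$ and $\Delta(a)\le2\max_r|a_r-\mu_N|$. Hence $\rho^2$ is at most eight times the ratio in (3), and $\rho\to0$ in probability.

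When $V(a)>0$, Lemma 1 applied to $ta/\sqrt{V(a)}$ gives, for every real $t$,
$$
\frac{t^2}2e^{-2|t|\rho}\le\log\mathbb E[e^{tZ}\mid\mathcal W]\le\frac{t^2}2e^{2|t|\rho}. \tag{A2}
$$
If $a$ is deterministic, then $\mathbb E[e^{tZ}]\to e^{t^2/2}$, and the continuity theorem completes the proof.

If $a$ is random, let $Z'=Z\,\mathbf 1\{\rho\le1\}$. By (A2), $\mathbb E[e^{tZ'}\mid\mathcal W]$ is bounded by a constant depending only on $t$, and it tends to $e^{t^2/2}$ in probability. Hence $\mathbb E[e^{tZ'}]\to e^{t^2/2}$. The result follows because $\mathbb P(Z'\ne Z)\to0$. ∎

**Remark (the Lindeberg condition).** Let $a\ne0$ be deterministic and centered. In place of (3), assume that for every $\tau>0$,
$$
\sum_ra_r^2\,\mathbf 1\big\{|a_r|>\tau\sqrt{V(a)}\big\}=o\Big(\sum_ra_r^2\Big).
$$
This persists along some sequence $\tau_N\to0$. Split $a=a'+a''$, where $a''$ keeps the entries with $|a_r|>\tau_N\sqrt{V(a)}$. Then $V(a'')=o(V(a))$, so $S_{a''}/\sqrt{V(a)}\to0$ in mean square by (2), and $V(a')/V(a)\to1$. Since $\Delta(a')\le2\tau_N\sqrt{V(a)}$, inequality (A2) applies to $a'$ with $\rho\to0$. Therefore $S_a/\sqrt{V(a)}\xrightarrow{d}\mathcal N(0,1)$.

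### A1.3 Theorem 2 and Corollary 1

*Proof of Theorem 2.* By linearity and (2),
$$
\mathbb E_0\big[(S_{\hat b}-S_b)^2\mid\mathcal W\big]=V(\hat b-b)\le N\varepsilon_N. \tag{A3}
$$
For any $\eta>0$, Chebyshev's inequality then gives
$$
\mathbb P_0\big(|S_{\hat b}-S_b|>\eta\sqrt N\big)\le\mathbb E_0\big[\min(1,\varepsilon_N/\eta^2)\big]\to0. \qquad\blacksquare
$$

*Proof of Corollary 1.* Write $\theta=\theta_N$ and take $N>h^2$, so that $w(u)=1+\theta(g(u)-1)$ is positive. Since $F$ is continuous, $F(Y_j)$ is uniform under $\mathbb P_0$, and the likelihood ratio is
$$
L=\frac{d\mathbb P_\theta}{d\mathbb P_0}=\prod_{j=1}^nw(F(Y_j))=e^{n\bar\ell+S_\ell},
\qquad \ell_r=\log w(F(W_{(r)})).
$$
We have $\mathbb E_0[L^2]=(1+\theta^2v)^n\le e^{h^2v}$. By Cauchy–Schwarz, every event $B$ satisfies
$$
\mathbb P_\theta(B)^2\le e^{h^2v}\,\mathbb P_0(B). \tag{A4}
$$
Thus convergence in $\mathbb P_0$-probability implies convergence in $\mathbb P_\theta$-probability.

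*The oracle statistic.* The vector $\ell$ is a function of $\mathcal W$, so Bayes' rule gives
$$
\mathbb E_\theta\big[e^{tS_b/\sqrt N}\mid\mathcal W\big]
=\frac{\mathbb E_0[Le^{tS_b/\sqrt N}\mid\mathcal W]}{\mathbb E_0[L\mid\mathcal W]}
=e^{K(c^t)-K(c^0)},\qquad c^t=\ell+\frac{tb}{\sqrt N}. \tag{A5}
$$

Fix $t\in\mathbb R$. Because $g$ is bounded,
$$
\sqrt N\,\ell_r=h\big(g(F(W_{(r)}))-1\big)+O(N^{-1/2}),
$$
uniformly in $r$ and in the data. In particular, $\Delta(c^t)=O(N^{-1/2})$ and $V(c^t)=O(1)$, with nonrandom constants.

By the Glivenko–Cantelli theorem and (A4), $\max_r|F(W_{(r)})-r/(N+1)|\to0$ in $\mathbb P_\theta$-probability. Uniform continuity of $g$ then yields
$$
\max_r\big|\sqrt N\,c^t_r-(h+t)b_r+h\big|\xrightarrow{\mathbb P_\theta}0 .
$$
Convergence of Riemann sums gives $V(b)/N\to I_g$. Since $\sqrt V$ is a seminorm that vanishes on constants and is at most the Euclidean norm, it follows that $V(c^t)\to(h+t)^2I_g$ in probability.

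Lemma 1 now shows that $K(c^t)$ is bounded by a nonrandom constant and tends to $(h+t)^2I_g/2$ in probability. This applies also at $t=0$. By bounded convergence in (A5),
$$
\mathbb E_\theta\big[e^{tS_b/\sqrt N}\big]\to\exp\Big\{\frac{(h+t)^2-h^2}2I_g\Big\}=\exp\Big\{thI_g+\frac{t^2}2I_g\Big\}.
$$
Hence $S_b/\sqrt N\xrightarrow{d}\mathcal N(hI_g,I_g)$.

*The adaptive statistic.* By Theorem 2 and (A4), $S_{\hat b}/\sqrt N$ has the same limit.

*The critical values.* Suppose $g\not\equiv1$, so that $I_g>0$. Since $|\sqrt{V(\hat b)}-\sqrt{V(b)}|\le\sqrt{N\varepsilon_N}$, both normal critical values, divided by $\sqrt N$, tend to $z_{1-\alpha}\sqrt{I_g}$ in probability.

The permutation critical values have the same limit. Let $H_N$ and $\hat H_N$ be the conditional null distribution functions of $S_b/\sqrt N$ and $S_{\hat b}/\sqrt N$ given $\mathcal W$. The first is nonrandom, and the case $h=0$ shows that $H_N(x)\to\Phi(x/\sqrt{I_g})$. By (A3), for every $\eta>0$,
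$$
H_N(x-\eta)-\varepsilon_N/\eta^2\le\hat H_N(x)\le H_N(x+\eta)+\varepsilon_N/\eta^2 .
$$
So $\hat H_N(x)\to\Phi(x/\sqrt{I_g})$ in probability. This limit is continuous and strictly increasing, so the $(1-\alpha)$-quantiles of $H_N$ and $\hat H_N$ tend to $z_{1-\alpha}\sqrt{I_g}$ in probability.

By (A4), all these limits hold under $\mathbb P_\theta$. Slutsky's theorem gives, for each test, the limiting power
$$
1-\Phi\big(z_{1-\alpha}-h\sqrt{I_g}\big)=\Phi\big(z_\alpha+h\sqrt{I_g}\big). \qquad\blacksquare
$$
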